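# Adaptive Upper Bounds for Instance-Optimal Covariance Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

We study estimation of the inverse covariance matrix $A$ of $n$ Gaussian variables from $m$ observations when an arbitrary set of its zeros is known. The error is measured in the relative spectral norm, and nothing is assumed about the graph or the eigenvalues of $A$. We show that the difficulty of each instance is determined by one number $v\le (n+1)/2$, computed from its Fisher information. Every estimator has squared error at least of order $v/(m+v+\log^3 n)$ somewhere near $A$. We then develop a polynomial-time estimator, without tuning parameters, that adaptively shrinks a matrix upper bound on $A$. Once $m$ exceeds $v$ by a polylogarithmic factor, it has squared error $O((v+\log^3 n)/m)$ at every $A$, and it estimates every linear functional with asymptotically the Cramér–Rao variance. Finally, we compare it with constrained maximum likelihood, whose worst-case error is shown to be of exact order $n^3/m^2$ for $n\ll m\ll n^{3/2}$.

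## 1 Introduction

Conditional independences among Gaussian variables are the zeros of their inverse covariance matrix $A$, and some of them are often known before any data are seen. Let $\Omega$ be a symmetric set of such off-diagonal pairs, and let $\mathcal S_\Omega$ be the space of symmetric matrices that vanish on $\Omega$. Given the sample covariance matrix $\Sigma$ of $m$ observations, Dempster [6] estimated $A$ by solving
$$
\max_X\ \{\log\det X-\langle\Sigma,X\rangle:\ X\succ0,\ X\in\mathcal L\} \tag{1}
$$
with $\mathcal L=\mathcal S_\Omega$. Dahl et al. [5] gave efficient methods for (1) on nearly chordal graphs. Lu [13] allowed an arbitrary $\Omega$ and added an $l_1$ penalty on the remaining entries. His first-order methods adaptively adjust a scalar bound $X\preceq\beta I$, because the bound available in advance is far too large.

These works take for granted that knowing $\Omega$ is valuable. We ask how many observations this knowledge saves, and whether an efficient algorithm can realize the whole saving. We measure the error by
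$$
\operatorname{err}(X,A):=\|A^{-1/2}XA^{-1/2}-I\|. \tag{2}
$$
Thus $\operatorname{err}(X,A)\le\epsilon$ means that $(1-\epsilon)A\preceq X\preceq(1+\epsilon)A$, so the variances of all linear combinations of the variables are estimated to relative accuracy about $\epsilon$. The estimator $\Sigma^{-1}$ ignores $\Omega$ and has error of order $\sqrt{n/m}$.

Let $p$ be the number of free parameters, $d$ the largest number of free entries in a row, and $\kappa$ the condition number of $A$. For bounded $\kappa$, Zhou et al. [26] proved that the solution of (1) is consistent when $m\gg p\log n$. Portnoy's theory of exponential families [17] gives asymptotic normality when $m\gg p^2$. Ravikumar et al. [18] needed only about $d^2\log n$ observations for the penalized estimator, under incoherence and an $l_\infty$ bound on the inverse Fisher information. Janková and van de Geer [11] obtained entrywise normal limits under related conditions, with the variance of the unconstrained model. For chordal graphs, Wiesel et al. [25] found the best unbiased estimator in closed form. Without eigenvalue bounds, Devroye et al. [7] learned the distribution in total variation from order $p$ observations. Misra et al. [14] recovered the graph without such bounds, but graph recovery does not control (2).

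In this paper, we determine the required sample size for every $\Omega$ and every $A$, up to logarithmic factors. It is a number $v$ that satisfies
$$
(d+1)/2\ \le\ v\ \le\ \min\{\kappa d,\ (n+1)/2\}.
$$
Theorem 2.3 gives the lower bound. Our main result, Theorem 2.10, gives one polynomial-time estimator that adapts to the unknown $v$. For $m\ge C(v+1)\log^8(nm)$ and $v\ge\log^3n$, its risk is locally minimax up to an absolute constant. It is also asymptotically efficient for every linear functional. Neither $\kappa$ nor $p$ enters its sample size, and the result holds for every linear subspace $\mathcal L$.

Problem (1) does not have this property. Soloff et al. [20] showed that sign constraints can worsen the spectral behavior of maximum likelihood when $m$ is proportional to $n$. We show that correct zero constraints can make its error diverge for all $n\ll m\ll n^{3/2}$, where $\Sigma^{-1}$ is consistent.

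Our estimator replaces the scalar bound $\beta I$ by a matrix bound $U\succeq A$. Several of its ingredients are borrowed. Kamath et al. [12] shrink a spectral bound recursively in private covariance estimation. Our quadratic loss is a weighted score matching loss [8, 10], and sample splitting in efficient estimation is classical [19]. The matrix that defines $v$ occurs in the volumetric barrier [1]. Our fixed-point iteration is modeled on that of Cohen and Peng [3] for Lewis weights; see [21] for a related matrix barrier. The new point is that the statistical cost of using $U$ is a *monotone* function of $U$. This allows us to move from a crude bound to $A$ without passing through a much harder estimation problem.

Subsection 1.1 fixes notation. Section 2 contains the lower bound, the algorithm framework and its analysis. Section 3 treats maximum likelihood, and Section 4 gives concluding remarks.

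### 1.1 Notation

We write $\mathcal S^n$ for the symmetric $n\times n$ matrices and $\preceq$ for the semidefinite order. We put $\langle X,Y\rangle=\operatorname{Tr}(XY^T)$. The symbol $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $\|X\|_{L^r}=(\mathbb E\|X\|^r)^{1/r}$. The vector of ones is $e$. The letters $C,c$ denote positive absolute constants that may change from line to line. Sample covariance matrices are averages of $xx^T$.

We use the following facts.

**(F1)** [24] If $M$ is a centered Gaussian $n_1\times n_2$ matrix with $\|\mathbb EMM^T\|\le w$ and $\|\mathbb EM^TM\|\le w$, then $\mathbb P(\|M\|\ge t)\le(n_1+n_2)\exp(-t^2/2w)$.

**(F2)** [24] If $N_1,\dots,N_k\in\mathcal S^{n_1}$ are i.i.d. and $0\preceq N_i\preceq RI$, then with probability at least $1-2n_1\exp(-t)$ their average is within $C(\sqrt{R\|\mathbb EN_1\|t/k}+Rt/k)$ of $\mathbb EN_1$.

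**(F3)** Let $F_k\in\mathcal S^n$ satisfy $\sum F_k^2\preceq wI$ and $\|\sum a_kF_k\|_F\le\|a\|$ for all $a$. For a standard Gaussian vector $g$ and $r\ge1$,
$$
\Big\|\sum g_kF_k\Big\|_{L^r}\le C\sqrt{w+\log^3n+r}.
$$
The case $r=1$ is due to Bandeira et al. [2], and Gaussian concentration gives the rest.

**(F4)** If a centered Gaussian vector has covariance at most $\lambda^2I$, then the $r$th moment of any seminorm of it is at most that of $\lambda g$, for $r\ge1$. This follows from Jensen's inequality.

## 2 Adaptive estimation with matrix upper bounds

We define the intrinsic sample size in Subsection 2.1 and present the framework in Subsection 2.2. Its two subroutines are developed in Subsection 2.3, and the main theorem is proved in Subsection 2.4.

### 2.1 The intrinsic sample size

**Assumption 1.** $n\ge2$, $\mathcal L\subseteq\mathcal S^n$ is a known subspace of dimension $p$, and the observations are independent $N(0,A^{-1})$ vectors, where $A\in\mathcal L$ and $A\succ0$.

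Let $L_1,\dots,L_p$ be a basis of $\mathcal L$. For $U\succ0$ and $\Gamma\succeq0$, let $J(U,\Gamma)$ be the $p\times p$ matrix with entries $\operatorname{Tr}(U^{-1}L_k\Gamma L_l)$. It is the Gram matrix of the $U^{-1/2}L_k\Gamma^{1/2}$, so its invertibility does not depend on $U$. When it is invertible, put
$$
\Phi_\Gamma(U):=\sum_{k,l}[J(U,\Gamma)^{-1}]_{kl}\,L_k\Gamma L_l,\qquad \Phi:=\Phi_{A^{-1}}. \tag{3}
$$
This does not depend on the basis.

**Definition 1.** The *intrinsic sample size* $v=v(A)$ is the least number such that $\Phi(A)\preceq vA$.

The Fisher information of one observation is $J(A,A^{-1})/2$. Hence, if an unbiased estimator $X$ had exactly the Cramér–Rao covariance, the matrix $\mathbb E(A^{-1/2}XA^{-1/2}-I)^2$ would have norm $2v/m$.

Under a change of variables $x\mapsto T^{-1}x$, the objects $A,U,\mathcal L$ and $\Phi_\Gamma(U)$ all transform by $X\mapsto T^TXT$. The number $v$ and the error (2) are unchanged, and every algorithm below commutes with such changes. We may therefore take $A=I$ in proofs. In that case $v=\|\sum L_k^2\|$ for any orthonormal basis of $\mathcal L$, and we write $P$ for the orthogonal projection onto $\mathcal L$.

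**Proposition 2.1.**

(i) *$\Phi_\Gamma(tU)=t\Phi_\Gamma(U)$ for $t>0$, and $0\preceq\Phi_\Gamma(U)\preceq\Phi_\Gamma(U')$ whenever $U\preceq U'$.*

(ii) *If $A'\in\mathcal L$ and $aA\preceq A'\preceq bA$ with $a>0$, then $v(A')\le(b/a)^2v(A)$.*

(iii) *$v\le(n+1)/2$. If $\mathcal L=\mathcal S_\Omega$, then also $(d+1)/2\le v\le\kappa d$.*

*Proof.* The map $N\mapsto\sum N_{kl}L_k\Gamma L_l$ preserves positive semidefiniteness, as one sees for $N$ of rank one. The matrix $J(U,\Gamma)$ decreases in $U$ and increases in $\Gamma$. This gives (i). It also gives $\Phi_{A'^{-1}}(A')\preceq(b^2/a)\Phi(A)$, and (ii) follows.

If matrices $C_k$ form an orthonormal basis of a space, then $\sum C_kC_k^T$ depends only on the space and increases with it. For $\mathcal S^n$ this sum is $\frac{n+1}2I$, which proves the first part of (iii).

Now let $\mathcal L=\mathcal S_\Omega$. The space $A^{-1/2}\mathcal LA^{-1/2}$ contains all $uy^T+yu^T$, where $u$ is a unit vector and $y$ ranges over a $d$-dimensional space containing $u$. These matrices contribute $1+(d-1)/2$ to the above sum in the direction $u$. Finally, the $i$th row of a matrix in $\mathcal LA^{-1/2}$ lies in a fixed space of dimension at most $d$, so $\Phi(I)\preceq dI$. By (i), $\Phi(A)\preceq\lambda_{\max}(A)\,dI\preceq\kappa dA$. ∎

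**Remark 2.2.** Neither $d$ nor $\kappa$ determines $v$. For disjoint cliques of size $d$, we have $v=(d+1)/2$ for every $A$. On the other hand, let $A=K+tI$, where $K$ is the Laplacian of a connected graph such as a path, and let $u=e/\sqrt n$. For diagonal $\Delta$ of trace zero, $\sqrt t\,A^{-1/2}\Delta A^{-1/2}\to uy^T+yu^T$ as $t\to0$, and $y$ ranges over all of $u^\perp$. Thus $\liminf_{t\to0}v\ge(n-1)/2$.

We now show that no estimator can do better than $v$ allows. Define
$$
\mathcal R(X,A):=\mathbb E_A\min\{1,\operatorname{err}(X,A)^2\},\qquad
\mathcal N(A):=\{A'\in\mathcal L:\ \tfrac12A\preceq A'\preceq\tfrac32A\}.
$$

**Theorem 2.3.** *For every $\mathcal L$, every $A$ and every estimator $X$,*
$$
\sup_{A'\in\mathcal N(A)}\mathcal R(X,A')\ \ge\ \frac{c\,v}{m+v+\log^3n}.
$$

*Proof.* Let $A=I$, and identify $\mathcal L$ with $\mathbb R^p$ by an orthonormal basis $L_k$. Let $\bar X$ be a point of $\mathcal N(I)$ nearest to $X$ in spectral norm. For $A'\in\mathcal N(I)$ we have $\|\bar X-A'\|\le3\min\{1,\operatorname{err}(X,A')\}$.

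Let $\varphi$ be the Gaussian density on $\mathcal L$ with covariance $s^{-1}I$, where $s=C(v+\log^3n)$. By (F3), it gives mass at least $1/2$ to $\{\|\Delta\|\le1/4\}$. The function $\psi(\Delta)=\min\{1,(2-4\|\Delta\|)_+\}$ is 4-Lipschitz. Draw $A'=I+\Delta$ with $\Delta$ from the prior $\pi\propto\varphi\psi^2$, so that $A'\in\mathcal N(I)$. In any unit direction, the Fisher information of $\pi$ is
$$
4\int(\partial\sqrt\pi)^2\le 8\,(2\cdot16+s/2)=256+4s.
$$
The Fisher information of the sample is at most $2mI$, since $A'\succeq I/2$.

The matrix van Trees inequality [9] bounds the second moment matrix of the error from below by the inverse of the sum of the prior information and the mean sample information. Hence the coordinates of $\bar X-A'$ have second moment matrix at least $(2m+4s+256)^{-1}I$. Consequently,
$$
\mathbb E(\bar X-A')^2\succeq(2m+4s+256)^{-1}\sum L_k^2 .
$$
Taking norms completes the proof. ∎

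### 2.2 Algorithm framework

The estimator uses the parameters
$$
\ell=\lceil\log(nm)\rceil,\qquad h=\lfloor m/\ell^3\rfloor,\qquad\tau=h/\ell^5.
$$
A *batch* is the sample covariance matrix of $h$ observations that have not been used before. For the rest of Section 2 we assume the following.

**Assumption 2.** $m\ge C_0(v+1)\ell^8$, where $C_0$ is a sufficiently large absolute constant.

In particular, $\tau\ge4(v+1)$, and $\ell$ exceeds any absolute constant that we need.

**Definition 2.** A matrix $U$ is *$w$-balanced* if $U\succeq A$ and $\Phi(U)\preceq wU$.

Subsection 2.3 supplies two subroutines. The fixed-point method FP turns an upper bound on $A$ into a balanced one, and loses only a constant factor in its largest ratio to $A$. The preconditioned gradient method PG uses a balanced $U$ to estimate $A$ to within a small multiple of $U$. The framework alternates between them.

**Adaptive upper bound framework (AUB):**

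0) For one batch, find a feasible point $X$ of (1) whose value is within $0.1$ of the optimum. Set $B_0=3nX$.

1) For $t=0,\dots,4\ell-1$, set
$$
U_t=\mathrm{FP}(B_t),\qquad X_t=\mathrm{PG}(U_t),\qquad B_{t+1}=X_t+U_t/20.
$$

2) Set $X'=\mathrm{PG}(B_{4\ell})$.

3) Return $\tilde X=\mathrm{PG}(X')$, where the last gradient step uses all remaining observations.

**end**

If some step is undefined, the framework returns $0$. We first show that maximum likelihood provides an adequate starting point.

**Proposition 2.4.** *Let $A=I$ and $G=P(\Sigma-I)$. If $\|G\|\le1/2$, then (1) has a unique solution $\hat X$, and step 0) gives $A\preceq B_0\preceq12n^2A$.*

*Proof.* On $\mathcal L$ we may replace $\Sigma$ by $I+G\succ0$. So $\hat X$ exists, is unique, and satisfies $\langle I+G-\hat X^{-1},\Delta\rangle=0$ for all $\Delta\in\mathcal L$. Taking $\Delta=\hat X$ gives $\operatorname{Tr}\hat X\le2n$. Taking $\Delta=I$ gives $\operatorname{Tr}\hat X^{-1}\le3n/2$.

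The optimality gap of a feasible $X$ is $\sum(\lambda_i-1-\log\lambda_i)$, where the $\lambda_i$ are the eigenvalues of $\hat X^{-1}X$. A gap of at most $0.1$ forces $\lambda_i\in[1/2,2]$. Thus $I/(3n)\preceq X\preceq4nI$. ∎

**Proposition 2.5.** *Let $\chi_t$ be the least number with $B_t\preceq\chi_tA$. Suppose that $A\preceq B_0\preceq12n^2A$ and that, for each $t$,*
$$
U_t\preceq4\chi_tA,\qquad -U_t/20\preceq X_t-A\preceq U_t/20. \tag{4}
$$
*Then $A\preceq B_t\preceq12n^2A$ for all $t$, and $B_{4\ell}\preceq2A$.*

*Proof.* By (4), $A\preceq B_{t+1}\preceq A+U_t/10$. Hence $\chi_{t+1}\le1+0.4\chi_t$. This gives the first claim by induction, and also $\chi_{4\ell}\le5/3+12n^2(0.4)^{4\ell}\le2$. ∎

### 2.3 Methods for the two subproblems

We begin with two estimates that both methods need. Let $A=I$, and let $U$ be a fixed $w$-balanced matrix with $1\le w\le32\tau$. Choose the basis $L_k$ so that $J(U,I)=I$, and define
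$$
L(a)=\sum a_kL_k,\qquad C_k=U^{-1/2}L_k,\qquad F(a)=U^{-1/2}L(a)U^{-1/2}.
$$
The $C_k$ are orthonormal, and
$$
\sum C_kC_k^T=U^{-1/2}\Phi(U)U^{-1/2}\preceq wI. \tag{5}
$$
For $z\in\mathbb R^n$, let $M(z)$ be the $n\times p$ matrix with columns $C_kz$. In the next two propositions, $\Sigma$ is the sample covariance matrix of $z_1,\dots,z_{m_1}$, where $h\le m_1\le m$.

**Proposition 2.6.** *There is $\epsilon=C\sqrt{w\ell^2/h}=O(\ell^{-3/2})$ such that, with probability at least $1-\exp(-5\ell)$,*
$$
\|J(U,\Sigma)-I\|\le\epsilon,\qquad -\epsilon wU\preceq\Phi_\Sigma(U)-\Phi(U)\preceq\epsilon wU.
$$

*Proof.* Put $M_i=M(z_i)$. The matrix $J(U,\Sigma)$ is the average of the $M_i^TM_i$, whose mean is $I$. The matrix $\hat V=\sum C_k\Sigma C_k^T$ is the average of the $M_iM_i^T$, whose mean is (5).

By (F1), $\mathbb P(\|M_i\|^2>t)\le2\exp(2\ell-t/2w)$. Replace $M_i$ by zero when $\|M_i\|^2>40w\ell$. With probability at least $1-2\exp(-17\ell)$ no term is changed. Both means change by at most $Cw\ell\exp(-18\ell)$.

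Now apply (F2) with $t=9\ell$. With the stated probability,
$$
\|J(U,\Sigma)-I\|\le\epsilon',\qquad\|\hat V-\mathbb E\hat V\|\le\epsilon'w,\qquad\epsilon'=C\sqrt{w\ell^2/h}.
$$
By (3), $U^{-1/2}\Phi_\Sigma(U)U^{-1/2}$ then lies between $\hat V/(1+\epsilon')$ and $\hat V/(1-\epsilon')$. The claim follows with $\epsilon=5\epsilon'$. ∎

**Proposition 2.7.** *Define $\xi\in\mathbb R^p$ by $\xi_k=\operatorname{Tr}(U^{-1}(\Sigma-I)L_k)$. For every fixed $p\times p$ matrix $T$ and $2\le r\le h$,*
$$
\|F(T\xi)\|_{L^r}\le C\|T\|\sqrt{(w+\log^3n+r)/m_1}.
$$

*Proof.* Let $z_i'$ be independent copies of the $z_i$. The vectors $u_i=(z_i+z_i')/\sqrt2$ and $y_i=(z_i-z_i')/\sqrt2$ are independent standard Gaussian vectors, and
$$
z_iz_i^T-z_i'z_i'^T=u_iy_i^T+y_iu_i^T .
$$
By Jensen's inequality and the triangle inequality,
$$
\|F(T\xi)\|_{L^r}\le2\|F(T\xi')\|_{L^r},\qquad \xi'=\frac1{m_1}\sum_iM(y_i)^TU^{-1/2}u_i .
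$$
Let $J_y$ be the average of the $M(y_i)^TM(y_i)$. Since $U\succeq I$, the vector $\xi'$ is, given the $y_i$, Gaussian with covariance at most $J_y/m_1$.

The function $\|J_y\|^{1/2}$ is $m_1^{-1/2}$-Lipschitz in $(y_i)$, because the $C_k$ are orthonormal. Its median is at most 2 by Proposition 2.6. By Gaussian concentration, its $L^r$ norm is at most $C$. Therefore (F4) gives
$$
\|F(T\xi')\|_{L^r}\le C\|T\|\,m_1^{-1/2}\|F(g)\|_{L^r}.
$$
The coefficients $F_k=C_kU^{-1/2}$ of $F$ are symmetric. Hence $\sum F_k^2=\sum C_kU^{-1}C_k^T\preceq wI$ by (5). Moreover $\|F(a)\|_F\le\|a\|$. Now (F3) completes the proof. ∎

#### 2.3.1 The fixed-point method

The matrix $B_t$ is an upper bound on $A$, but nothing ensures that it is balanced. We enlarge it in the directions where $\Phi$ is large. Given $B\succ0$, put $\theta=1-1/\ell$ and
$$
\Psi_\Gamma(U)=\frac U4+\frac{\Phi_\Gamma(U)}\tau,\qquad
\mathcal F_\Gamma(U)=B^{1/2}\big(I+B^{-1/2}\Psi_\Gamma(U)B^{-1/2}\big)^{\theta}B^{1/2}.
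$$
The matrix $\mathcal F_\Gamma(U)$ is a weighted geometric mean of $B$ and $B+\Psi_\Gamma(U)$, so it commutes with changes of variables.

**The method FP$(B)$:**

1) Take one batch $\Sigma$, and set $U^{(0)}=B$.

2) For $i=1,\dots,\ell^2$, set $U^{(i)}=\mathcal F_\Sigma(U^{(i-1)})$.

3) Return $U^{(\ell^2)}$.

**end**

**Theorem 2.8.** *Suppose that $A\preceq B\preceq\chi A$ with $\chi\le12n^2$. With probability at least $1-\exp(-5\ell)$, the matrix $U=\mathrm{FP}(B)$ is $32\tau$-balanced and satisfies $U\preceq4\chi A$.*

*Proof.* The positive definite matrices are complete in Thompson's metric [22],
$$
\operatorname{dist}(U,U')=\log\min\{t\ge1:\ U\preceq tU',\ U'\preceq tU\}.
$$
By Proposition 2.1(i) and the operator monotonicity of $x^\theta$, the relation $U\preceq tU'$ with $t\ge1$ implies $\mathcal F_\Gamma(U)\preceq t^\theta\mathcal F_\Gamma(U')$. Thus $\mathcal F_\Gamma$ is a contraction with ratio $\theta$. Let $U_*$ be its fixed point for $\Gamma=A^{-1}$, and write $\Psi=\Psi_{A^{-1}}$. The matrix $U_*$ does not depend on the batch.

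We first bound $U_*$. Clearly $B\preceq U_*\preceq B+\Psi(U_*)$. Since $\tau\ge4v$, we have $\Psi(A)\preceq A/2$. If $t$ is least with $U_*\preceq tA$, then monotonicity gives $t\le\chi+t/2$. Hence
$$
U_*\preceq2\chi A\preceq2\chi B. \tag{6}
$$

Next we show that $U_*$ is balanced. Put $\bar U=B^{-1/2}U_*B^{-1/2}$. The fixed-point equation and (6) give
$$
B^{-1/2}\Psi(U_*)B^{-1/2}\preceq\bar U^{1/\theta}\preceq(2\chi)^{1/(\ell-1)}\bar U\preceq8\bar U,
$$
where we used $2\chi\le24n^2\le\exp(2\ell-2)$. So $U_*$ is $8\tau$-balanced.

Apply Proposition 2.6 at the single matrix $U_*$. With the stated probability, $\Phi_\Sigma$ is defined and
$$
\pm\big(\Psi_\Sigma(U_*)-\Psi(U_*)\big)\preceq8\epsilon U_*\preceq32\epsilon\Psi(U_*).
$$
Hence $\operatorname{dist}(\mathcal F_\Sigma(U_*),U_*)\le64\epsilon\le1/(4\ell)$, and
$$
\operatorname{dist}(U^{(i)},U_*)\le\theta\operatorname{dist}(U^{(i-1)},U_*)+1/(4\ell).
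$$
The initial distance is at most $2\ell$ by (6). The final distance is therefore at most $2\ell\exp(-\ell)+1/4\le\log2$. It follows that $U\preceq4\chi A$ and
$$
\Phi(U)\preceq2\Phi(U_*)\preceq16\tau U_*\preceq32\tau U.
$$
Finally, $U\succeq B\succeq A$ by construction. ∎

#### 2.3.2 The preconditioned gradient method

For every $U\succ0$, the matrix $A$ minimizes the quadratic function
$$
\tfrac12\operatorname{Tr}(U^{-1}XA^{-1}X)-\operatorname{Tr}(U^{-1}X).
$$
We estimate its Hessian once, and we estimate each gradient from a new batch.

**The method PG$(U)$:**

1) Take batches $\Sigma_0,\dots,\Sigma_\ell$, and set $Y_0=0$.

2) For $j=1,\dots,\ell$, set $Y_j=Y_{j-1}+\Delta_j$, where
$$
\Delta_j=\arg\min_{\Delta\in\mathcal L}\ \Big\{\operatorname{Tr}\big(U^{-1}(Y_{j-1}\Sigma_j-I)\Delta\big)+\tfrac12\operatorname{Tr}(U^{-1}\Delta\Sigma_0\Delta)\Big\}.
$$

3) Return $Y_\ell$.

**end**

The output lies in $\mathcal L$ and does not change when $U$ is multiplied by a positive number.

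**Theorem 2.9.** *Let $U$ be $w$-balanced with $1\le w\le32\tau$. With probability at least $1-2(\ell+1)\exp(-5\ell)$,*
$$
\|U^{-1/2}(\mathrm{PG}(U)-A)U^{-1/2}\|\le C\sqrt{(w+\ell^3)/h}\le1/20.
$$

*Proof.* Let $A=I$, and write $Y_j-I=L(a_j)$. Put $J_j=J(U,\Sigma_j)$, and let $\xi^{j}$ be the vector of Proposition 2.7 for $\Sigma_j$. Since $Y_{j-1}\Sigma_j-I=L(a_{j-1})\Sigma_j+(\Sigma_j-I)$, step 2) reads
$$
J_0(a_j-a_{j-1})=-J_ja_{j-1}-\xi^j.
$$
Set $K_j=I-J_0^{-1}J_j$ and $T_j=K_\ell\cdots K_{j+1}J_0^{-1}$, with $T_\ell=J_0^{-1}$. Then
$$
a_\ell=K_\ell\cdots K_1a_0-\sum_{j=1}^\ell T_j\xi^j. \tag{7}
$$

By Proposition 2.6, all $\|J_j-I\|\le\epsilon$ except with probability $(\ell+1)\exp(-5\ell)$. On this event,
$$
\|K_j\|\le4\epsilon\le1/4,\qquad\|T_j\|\le2(4\epsilon)^{\ell-j}. \tag{8}
$$
Since $\|a_0\|^2=\operatorname{Tr}U^{-1}\le n$, the first term of (7) then has norm at most $1/m$.

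The matrix $T_j$ does not involve $\Sigma_j$, so it is independent of $\xi^j$. We apply Proposition 2.7 conditionally on $T_j$, with $r=5\ell$. By Markov's inequality,
$$
\|F(T_j\xi^j)\|\le C\|T_j\|\sqrt{(w+\ell^3)/h}
$$
except with probability $\exp(-5\ell)$. Summing over $j$ and using (8) gives the stated bound on $\|F(a_\ell)\|$. This bound is $O(1/\ell)$ because $h=\tau\ell^5$. ∎

### 2.4 Optimality of the framework

For $Q\in\mathcal S^n$, the Cramér–Rao bound for estimating $\langle Q,A\rangle$ in the model $\mathcal L$ is $\sigma_Q^2/m$, where
$$
\sigma_Q^2=2\max\{\langle Q,\Delta\rangle^2:\ \Delta\in\mathcal L,\ \|A^{-1/2}\Delta A^{-1/2}\|_F\le1\}.
$$

**Theorem 2.10.** *Under Assumptions 1 and 2, the output $\tilde X\in\mathcal L$ of AUB satisfies*
$$
\mathcal R(\tilde X,A)\le C\,\frac{v+\log^3n}{m}. \tag{9}
$$
*Moreover, let $\zeta=(v+1)\ell^8/m$. For every $Q$ with $\sigma_Q>0$,*
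$$
\sup_{t\in\mathbb R}\left|\mathbb P\Big(\frac{\sqrt m\,\langle Q,\tilde X-A\rangle}{\sigma_Q}\le t\Big)-\mathbb P\big(N(0,1)\le t\big)\right|\le C\big(\zeta^{1/3}+1/\ell\big). \tag{10}
$$

*Proof.* Let $A=I$. Before its last gradient step, AUB uses $4\ell^2+10\ell+2\le5\ell^2$ batches. That step therefore has $m'\ge(1-5/\ell)m$ observations. Each subroutine uses observations independent of its input, so the preceding results apply conditionally. Their failure probabilities add up to at most $1/m$. Let $\mathcal E$ be the event that none of them fails.

*Steps 0) to 2).* The matrix $I$ is $(v+1)$-balanced, and for $U=I$ we have $F(\xi)=P(\Sigma-I)$. Proposition 2.7 with $r=5\ell$ therefore gives the hypothesis of Proposition 2.4. By induction on $t$, Theorems 2.8 and 2.9 give (4). So $I\preceq B_{4\ell}\preceq2I$ by Proposition 2.5.

By Proposition 2.1(i), every matrix between $I$ and $2I$ is $w$-balanced for $w=2(v+1)$. Theorem 2.9 now gives $\|X'-I\|\le\epsilon_1$, where $\epsilon_1=C\sqrt\zeta\le1/3$. We may thus regard step 3) as PG$(U)$ with $U=X'/(1-\epsilon_1)$, and
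$$
I\preceq U\preceq(1+3\epsilon_1)I\preceq2I.
$$
We condition on this $U$ and use (7) and (8) with $w=2(v+1)$. For this $w$,
$$
\epsilon^2/h\le C(v+1)\ell^2/h^2\le C\zeta/m. \tag{11}
$$

*Proof of (9).* We have $\|\tilde X-I\|\le2\|F(a_\ell)\|$. For each $j$, the event $\mathcal E$ is contained in the event $\|T_j\|\le2(4\epsilon)^{\ell-j}$, which is independent of $\xi^j$. Proposition 2.7 with $r=2$ gives
$$
\|(\tilde X-I)1_{\mathcal E}\|_{L^2}\le\frac2m+C\sqrt{v+\log^3n}\,\Big(\frac1{\sqrt{m'}}+\frac{\epsilon}{\sqrt h}\Big).
$$
Together with (11) and $\mathbb P(\mathcal E^c)\le1/m$, this proves (9).

*Proof of (10).* After projecting and scaling, we may assume $Q\in\mathcal L$ and $\|Q\|_F=1$. Then $\sigma_Q^2=2$. Put $b_k=\langle Q,L_k\rangle$, so that $\langle Q,\tilde X-I\rangle=b^Ta_\ell$. Since $\|L(a)\|_F\le\sqrt2\|a\|$, we have $\|b\|\le\sqrt2$.

For a fixed vector $y$,
$$
y^T\xi^j=\operatorname{Tr}\big(L(y)U^{-1}(\Sigma_j-I)\big).
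$$
For $j<\ell$ this has second moment at most $2\|y\|^2/h$. By (8) and (11), the initial term of (7) and the terms with $j<\ell$ contribute at most $C\sqrt{\zeta/m}$ to $b^Ta_\ell$, in $L^2$ on $\mathcal E$.

For the last term, take $y=J_0^{-1}b$, so that $\|y-b\|\le C\epsilon$. The choice of basis gives $\operatorname{Tr}(U^{-1}L(b)\Delta)=\langle Q,\Delta\rangle$ for all $\Delta\in\mathcal L$. Hence $\|L(b)-Q\|_F\le C\epsilon_1$, and
$$
\|L(y)U^{-1}-Q\|_F\le C(\epsilon+\epsilon_1)\le C\sqrt\zeta.
$$
We conclude that
$$
\langle Q,\tilde X-I\rangle=-\langle Q,\Sigma_\ell-I\rangle+R,\qquad\mathbb E[R^21_{\mathcal E}]\le C\zeta/m.
$$

The leading term is an average of $m'$ independent centered variables with variance 2 and bounded third absolute moment. The Berry–Esseen theorem applies to it. Also $\mathbb P(\sqrt m|R|>\zeta^{1/3})\le C\zeta^{1/3}$, and $m/m'=1+O(1/\ell)$. This proves (10). ∎

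**Remark 2.11.** By Proposition 2.1(ii), $v(A')\le9v(A)$ on $\mathcal N(A)$. Suppose that $v\ge\log^3n$. For $m\ge9C_0(v+1)\ell^8$, Theorems 2.3 and 2.10 show that the minimax risk on $\mathcal N(A)$ is of exact order $v/m$. AUB attains it without knowing the neighborhood. For $m\le v$, every estimator has risk at least $c$ somewhere on $\mathcal N(A)$.

**Remark 2.12.** Forming the batches costs $O(mn^2)$ operations. Steps 1) to 3) consist of $O(\ell^3)$ iterations, each made of matrix products, inversions and eigendecompositions of size polynomial in $n$. Step 0) is one low-accuracy solution of (1). For $\mathcal L=\mathcal S_\Omega$, start from the inverse of the diagonal part of $\Sigma$. On the event of Proposition 2.4, its optimality gap is at most $n\log(3n\kappa)$, so the damped Newton method [15] needs $O(n\log(n\kappa))$ iterations. This is the only place where $\kappa$ enters.

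## 3 Comparison with maximum likelihood

Since $v\le(n+1)/2$, AUB never needs more than a nearly linear number of observations. We now show that the solution $\hat X$ of (1) can need $n^{3/2}$, even when $A$ is well conditioned.

**Theorem 3.1.** *There are absolute constants $C,c>0$ such that the following hold for $m\ge Cn$.*

(i) *For every $\mathcal L$ and $A$, with probability at least $0.9$,*
$$
\operatorname{err}(\hat X,A)\le C\big(\sqrt{n/m}+n^{3/2}/m+n^3/m^2\big).
$$

(ii) *If $m\le cn^{3/2}$, there are $\Omega$ and $A\in\mathcal S_\Omega$ with $\frac12I\preceq A\preceq\frac32I$ such that, with probability at least $0.9$,*
$$
\operatorname{err}(\hat X,A)\ge\max\{1,\ cn^3/m^2\}.
$$

*Proof.* First let $A=I$. Put $\delta=\sqrt{n/m}$, let $z$ be the $n\times m$ data matrix, and define
$$
G=P(\Sigma-I),\qquad N=(\mathrm{Id}-P)(G^2-\mathbb EG^2).
$$
The Maurey–Pisier inequality [16] states that $\|f-\mathbb Ef\|_{L^r}\le\frac\pi2\|f'(z)z'\|_{L^r}$ for a polynomial map $f$ and an independent copy $z'$ of $z$. Suppose $f$ has values in $\mathcal S^n$, and let $\Lambda$ be the norm of $f'(z)$ between Frobenius norms. By (F3) and (F4), the right side is at most $C\sqrt n\,\|\Lambda\|_{L^r}$ for $r\le4$.

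For $G$ we have $\Lambda\le2\|z\|/m$, and for $N$ we have $\Lambda\le4\|G\|\|z\|/m$. Since $\|z\|_{L^4}\le C\sqrt m$, we get $\|G\|_{L^4}\le C\delta$ and $\|N\|_{L^2}\le C\delta^2$. With probability at least $0.9$, therefore,
$$
\|G\|\le C\delta,\qquad\|N\|\le C\delta^2. \tag{12}
$$
We work on this event.

*Proof of (i).* Over the positive definite matrices in $\mathcal L$, the matrix $\hat X$ minimizes $\sum(t_i-\log(1+t_i))$, where the $1+t_i$ are the eigenvalues of $(I+G)X$. At $X=I-G$ this sum is at most $n\|G\|^4$. Since $t-\log(1+t)\ge\min\{t^2,|t|\}/4$, at $\hat X$ we have
$$
|t_i|\le2\sqrt n\|G\|^2+4n\|G\|^4.
$$
Now (i) follows from (12).

*Proof of (ii).* We first identify the bias of the likelihood. The matrix $I+G+N$ differs from $\Sigma$ by an element of $\mathcal L^\perp$. By (12), in spectral norm,
$$
(I+G+N)^{-1}=\big[I-G+P(G^2-\mathbb EG^2)\big]+\mathbb EG^2+O(\delta^3).
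$$
The bracket lies in $\mathcal L$, and $\mathbb EG^2=2\Phi(I)/m$.

Return to the original variables, with $\frac12I\preceq A\preceq\frac32I$. We have found a matrix $X^0$ with $\frac13I\preceq X^0\preceq2I$ such that $\hat X$ minimizes
$$
D(X)=\langle(X^0)^{-1},X\rangle-\log\det((X^0)^{-1}X)-n
$$
over $\mathcal L$, and
$$
X^0\equiv\tfrac2m\Phi(A)+O(\delta^3)\pmod{\mathcal L}. \tag{13}
$$

*The instance.* Let $q=2\lfloor\gamma n\rfloor$ for a small constant $\gamma$. There is an absolute $C_1\ge1$ such that, for large even $q$ and $3\le k\le q/2$, some $k$-regular graph on $q$ vertices has an adjacency matrix $H$ with
$$
\|H_0\|\le C_1\sqrt k,\qquad H_0:=H-(k/q)ee^T.
$$
See [4, 23]. Take $k=\lceil(9600\,C_1m/n)^2\rceil$. For small $c$, the range of $m$ makes $q$ large and $k\le q/2$.

Split the variables into groups of sizes $q$, $q$ and $n-2q$, and set
$$
A=\begin{pmatrix}I&R&0\\R&I&0\\0&0&I\end{pmatrix},\qquad R=\Big[\tfrac18\Big(I+\frac{H_0}{C_1\sqrt k}\Big)\Big]^{1/2}.
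$$
Then $\|R\|\le1/2$. Let $\Omega$ consist of the edges of $H$ inside the first group and all pairs between the second and third groups. Below, $H$, $H_0$ and $ee^T$ are placed in the first diagonal block.

The space $\mathcal S_\Omega$ is the sum of three parts that are orthogonal for the Fisher information, and $\Phi(A)$ is the sum of their contributions.

- The part supported on the first two groups contributes a matrix of rank at most $2q$ and norm $O(q)$, by Proposition 2.1(iii).
- The part supported on the third group contributes an element of $\mathcal S_\Omega$.
- The part joining the first and third groups contributes only to the first and third diagonal blocks. Since the first group has covariance $(I-R^2)^{-1}$, its contribution to the first block is $\frac{n-2q}2(I-R^2)$.

Therefore (13) becomes
$$
X^0=X^1-\eta H+E,\qquad X^1\in\mathcal S_\Omega,\qquad\eta=\frac{(n-2q)(1-k/q)}{8C_1m\sqrt k},
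$$
where $\|E\|\le C(q/m+\delta^3)$ and $\|E\|_F\le C(q^{3/2}/m+\delta^3\sqrt n)$.

Our choice of $k$ gives $\eta k\ge300$. Put $s=\|\eta H\|_F=\eta\sqrt{qk}$. Then $s\ge n\sqrt q/(32C_1m)$, and
$$
\|E\|_F/s\le C\big(q/n+\delta\sqrt{n/q}\big).
$$
We choose $\gamma$ small and then $m/n$ large, so that $\|E\|_F\le s/50$ and $\|E\|\le1/6$.

*The large eigenvalue.* The matrix $X^0-E+\eta ee^T=X^1+\eta(ee^T-H)$ is feasible. Since $\log\det$ is monotone,
$$
D(\hat X)\le D(X^0-E)+3\eta q\le9\|E\|_F^2+\frac{3s^2}{\eta k}\le0.014\,s^2.
$$
For $\|Q\|\le1/4$, maximizing $\langle Q,X\rangle-D(X)$ over all $X\succ0$ shows that
$$
\langle Q,X-X^0\rangle\le D(X)+4\|Q\|_F^2 .
$$
Take $Q=\eta H_0/16$, whose norm is at most $n/m$. As $\|H_0\|_F\le\|H\|_F$, we obtain
$$
\eta\langle H_0,\hat X-X^0\rangle\le16D(\hat X)+s^2/4\le0.48\,s^2.
$$
On the other hand, $H$ is orthogonal to $\mathcal S_\Omega$, so
$$
\eta\langle H,\hat X-X^0\rangle=s^2-\eta\langle H,E\rangle\ge0.98\,s^2.
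$$
Subtracting gives $\eta(k/q)\langle ee^T,\hat X-X^0\rangle\ge s^2/2$. Hence
$$
\lambda_{\max}(\hat X)\ge\eta q/2\ge150\,q/k.
$$
This is at least 300, and at least a constant times $n^3/m^2$. Since $A\preceq\frac32I$, statement (ii) follows. ∎

For example, let $m$ be about $n^{5/4}$. On the above instances, $\Sigma^{-1}$ and $\tilde X$ have error $O(n^{-1/8})$. The constrained maximum likelihood estimator has error of order $n^{1/2}$, although all of its constraints are correct.

## 4 Concluding remarks

We have shown that the statistical value of known conditional independences is measured, instance by instance, by the number $v$. One polynomial-time estimator attains the corresponding local minimax rate, up to a constant when $v\ge\log^3n$, together with the Cramér–Rao variance. It needs no bound on the eigenvalues and no structure in the graph. Maximum likelihood can be polynomially worse, but it is accurate enough to start the estimator.

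We have not optimized the constants or the exponent 8 in Assumption 2, and we report no numerical experiments. The analysis uses that the observations are Gaussian and that the constraints are correct. AUB also does not search for zeros outside $\Omega$. If a selection procedure run on separate observations finds further true zeros, Theorem 2.10 applies to the smaller model, and $v$ can only decrease.

## References

[1] K. M. Anstreicher, *The volumetric barrier for semidefinite programming*, Math. Oper. Res., 25 (2000), pp. 365–380.

[2] A. S. Bandeira, M. T. Boedihardjo, and R. van Handel, *Matrix concentration inequalities and free probability*, Invent. Math., 234 (2023), pp. 419–487.

[3] M. B. Cohen and R. Peng, *$\ell_p$ row sampling by Lewis weights*, Proc. STOC, 2015.

[4] N. Cook, L. Goldstein, and T. Johnson, *Size biased couplings and the spectral gap for random regular graphs*, Ann. Probab., 46 (2018), pp. 72–125.

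[5] J. Dahl, L. Vandenberghe, and V. Roychowdhury, *Covariance selection for non-chordal graphs via chordal embedding*, Optim. Methods Softw., 23 (2008), pp. 501–520.

[6] A. P. Dempster, *Covariance selection*, Biometrics, 28 (1972), pp. 157–175.

[7] L. Devroye, A. Mehrabian, and T. Reddad, *The minimax learning rates of normal and Ising undirected graphical models*, Electron. J. Stat., 14 (2020), pp. 2338–2361.

[8] P. G. M. Forbes and S. Lauritzen, *Linear estimating equations for exponential families with application to Gaussian linear concentration models*, Linear Algebra Appl., 473 (2015), pp. 261–283.

[9] E. Gassiat and G. Stoltz, *The van Trees inequality in the spirit of Hájek and Le Cam*, Statist. Sci., 39 (2024).

[10] A. Hyvärinen, *Estimation of non-normalized statistical models by score matching*, J. Mach. Learn. Res., 6 (2005), pp. 695–709.

[11] J. Janková and S. van de Geer, *Confidence intervals for high-dimensional inverse covariance estimation*, Electron. J. Stat., 9 (2015), pp. 1205–1229.

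[12] G. Kamath, J. Li, V. Singhal, and J. Ullman, *Privately learning high-dimensional distributions*, Proc. COLT, 2019.

[13] Z. Lu, *Adaptive first-order methods for general sparse inverse covariance selection*, SIAM J. Matrix Anal. Appl., 31 (2010), pp. 2000–2016.

[14] S. Misra, M. Vuffray, and A. Y. Lokhov, *Information theoretic optimal learning of Gaussian graphical models*, Proc. COLT, 2020.

[15] Y. Nesterov and A. Nemirovski, *Interior-Point Polynomial Algorithms in Convex Programming*, SIAM, Philadelphia, 1994.

[16] G. Pisier, *Probabilistic methods in the geometry of Banach spaces*, Lecture Notes in Math. 1206, Springer, 1986, pp. 167–241.

[17] S. Portnoy, *Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity*, Ann. Statist., 16 (1988), pp. 356–366.

[18] P. Ravikumar, M. J. Wainwright, G. Raskutti, and B. Yu, *High-dimensional covariance estimation by minimizing $\ell_1$-penalized log-determinant divergence*, Electron. J. Stat., 5 (2011), pp. 935–980.

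[19] A. Schick, *On asymptotically efficient estimation in semiparametric models*, Ann. Statist., 14 (1986), pp. 1139–1151.

[20] J. A. Soloff, A. Guntuboyina, and M. I. Jordan, *Covariance estimation with nonnegative partial correlations*, arXiv:2007.15252, 2020.

[21] Z. Song and R. Zhang, *A matrix Lee–Sidford barrier and faster semidefinite programming*, arXiv:2611.30757, 2026.

[22] A. C. Thompson, *On certain contraction mappings in a partially ordered vector space*, Proc. Amer. Math. Soc., 14 (1963), pp. 438–443.

[23] K. Tikhomirov and P. Youssef, *The spectral gap of dense random regular graphs*, Ann. Probab., 47 (2019), pp. 362–419.

[24] J. A. Tropp, *User-friendly tail bounds for sums of random matrices*, Found. Comput. Math., 12 (2012), pp. 389–434.

[25] A. Wiesel, Y. C. Eldar, and A. O. Hero III, *Covariance estimation in decomposable Gaussian graphical models*, IEEE Trans. Signal Process., 58 (2010), pp. 1482–1492.

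[26] S. Zhou, P. Rütimann, M. Xu, and P. Bühlmann, *High-dimensional covariance estimation based on Gaussian graphical models*, J. Mach. Learn. Res., 12 (2011), pp. 2975–3026.
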